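# Quickest change detection by a UAV over many locations: the delay region and the price of round robin

Claude

*Autonomous unpublished manuscript*

**Abstract.** One unmanned aerial vehicle (UAV) monitors many locations and must quickly detect a change at any one of them, subject to constraints on energy and on the average run length to false alarm (ARL). Abbas, Kumar and Chattopadhyay studied two locations and suggested round robin for more. We ask what is lost by fixing the visiting order in advance. To answer, we determine the achievable region of worst-case average detection delays (WADD), for arbitrary geometry and unequal locations, when one flight is short compared with the patrol. Up to a factor $1+o(1)$, excess delays $L_v$ over dedicated CUSUM tests are achievable exactly when the rates $1/L_v$ have a fractional cover by tours within the energy budget. A policy of independent random sorties attains this bound. For equally informative locations, the loss of the best fixed order equals the core gap of the travelling salesman game. This gap is at most $3/2$ and can approach $4/3$ in the plane. On trees with unequal targets, the worst-case loss is exactly $1/\log 2\approx1.44$.

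## I. Introduction

Surveillance and environmental monitoring often rely on one sensor to watch several places. For a single data stream, quickest change detection (QCD) is well understood: the CUSUM test [2] minimizes Lorden's delay [3], [4], and its asymptotic optimality extends to dependent data [5]. When one of several streams can be sampled at a time and switching is instantaneous, cyclic sampling is asymptotically optimal [6], [7]. General controlled sensing is treated in [8], and switching costs without travel time in [9]. Srivastava, Pasqualetti and Bullo [10] combine CUSUM with randomized vehicle routing, but their guarantee against unrestricted policies degrades with the number of locations.

Abbas, Kumar and Chattopadhyay [1] introduced a minimax model with both travel time and an energy budget. They analyze their LS-CD algorithm for two locations and remark that it extends to more by round robin. With many locations, however, the route becomes part of the design. Lorden's criterion lets the change occur after the worst possible history, so a regular route seems the safest choice. We ask: **is a fixed visiting order optimal, and if not, what is the optimum?**

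The patrolling literature addresses related questions without false alarms. A shortest tour is the best deterministic patrol for equal sites [11], and constant-factor schedules are known for unequal deadlines on trees [12], [13]. Fractional edge covers solve a patrolling game with short attacks [14]. The closest work is that of Klaška et al. [15], who minimize the expected time to the next visit against an attacker who watches the patroller. They prove that optimal strategies exist, show on a small example that randomization helps, and search for strategies numerically. They give no formula for the value.

Our contributions are the following.

1. We characterize the achievable delays by a linear program over tours, with a converse for all adaptive randomized policies (Theorem 1). The error bounds are non-asymptotic, and their constants do not depend on the number of locations.
2. For equally informative locations, we show that round robin is asymptotically optimal if and only if the core gap of the travelling salesman game tends to one (Theorem 2).
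3. On trees, we find the sharp worst-case loss $1/\log 2$ of the best fixed order (Theorem 3).

Section II collects background. Section III gives the model and the algorithm, and Section IV states the results. Section V describes two examples, and Section VI concludes. The proofs are in the appendices.

## II. Background

Logarithms are natural unless a base is shown. For one stream whose density changes from $f$ to $g$, the least WADD under the constraint $\mathrm{ARL}\ge r$ is asymptotic to $\log r/D(g\|f)$ [3].

We use Wald's identity and two other standard facts.

* *Ville's inequality.* A nonnegative martingale started at $1$ reaches $e^x$ with probability at most $e^{-x}$.
* *Lorden's inequality* [16]. A random walk with increments $Z$ and $\mathbb EZ>0$ overshoots any nonnegative level by at most $\mathbb EZ^2/\mathbb EZ$ on average.

Let $\mathcal L$ be a finite metric space with a base point $o$. For $S\subseteq\mathcal L\setminus\{o\}$, let $c(S)$ be the length of a shortest closed tour from $o$ through $S$, and put $c^*=c(\mathcal L\setminus\{o\})$. For rates $z_v\ge0$, the *fractional tour cover* cost is

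$$
\Lambda(z)=\min\Big\{\sum_S\lambda_Sc(S):\ \lambda\ge0,\ \sum_{S\ni v}\lambda_S\ge z_v\ \text{ for all }v\ne o\Big\}.\tag{1}
$$

It is monotone and positively homogeneous. By duality,

$$
\Lambda(z)=\max\Big\{\sum_{v\neq o}y_vz_v:\ y\ge0,\ \sum_{v\in S}y_v\le c(S)\ \text{ for all }S\Big\}.\tag{2}
$$

Thus $C=\Lambda(1,\dots,1)$ is the largest total that can be charged to the locations without any group paying more than the cost of its own tour. The travelling salesman game [17] has a nonempty core exactly when $C=c^*$, and we call $c^*/C$ the *core gap*. Faigle et al. [18] showed that $C$ is at least the Held–Karp bound, and Wolsey [19] showed that this bound is at least $2c^*/3$. Hence

$$
1\le c^*/C\le 3/2.\tag{3}
$$

## III. System Model

The set $\mathcal L$ has at least two locations. Flying from $u$ to $v$ takes $\tau(u,v)$ slots, where $\tau$ is an integer-valued metric with smallest positive value $\tau_{\min}$ and largest value $\Delta$. The UAV starts at $o$. In each slot it either flies and observes nothing, or hovers at a location and takes one observation there.

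Observations are independent. Under $\mathbb P_\infty$, those at $v$ have density $f_v$. Under $\mathbb P^v_\nu$, where $\nu\ge0$, those at $v$ have density $g_v$ after slot $\nu$, and nothing else changes. The densities $f_v$ and $g_v$ are mutually absolutely continuous. Write $Z_v=\log(g_v/f_v)$ and $I_v=D(g_v\|f_v)$.

We assume that, for some $\kappa\ge1$ and all $v$, both $D(g_v\|f_v)$ and $D(f_v\|g_v)$ are at least $1/\kappa$, and $\mathbb EZ_v^2\le\kappa$ under both densities. The letter $K$ denotes constants that depend only on $\kappa$.

Let $\mathcal F_t$ contain all observations and random draws up to the end of slot $t$. A policy chooses the action in slot $t+1$ from $\mathcal F_t$ and raises an alarm at a stopping time $T\ge1$. Its delay at $v$ is

$$
\mathrm{WADD}_v=\sup_{\nu\ge0}\ \operatorname{ess\,sup}\ \mathbb E^v_\nu\big[(T-\nu)^+\mid\mathcal F_\nu\big].\tag{4}
$$

As in [1], hovering uses energy $E_s$ per slot, flying uses $E_m>E_s$, and the pre-change average may not exceed $\bar E>E_s$. This limits the fraction of time in flight to

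$$p=\min\{1,(\bar E-E_s)/(E_m-E_s)\}.$$

Let $F$ be the number of flight slots up to $T$, and let $r\ge16$. A policy is *admissible* if

$$
r\le\mathbb E_\infty T<\infty,\qquad \mathbb E_\infty F\le p\,\mathbb E_\infty T.\tag{5}
$$

We measure delays against $d_v=\log r/I_v$, the leading term for a sensor stationed at $v$.

A policy has *fixed order* if the locations to which it flies follow a deterministic sequence. That sequence may be aperiodic and may favor some locations. Hovering times and the alarm may still depend on the data in any way. Round-robin LS-CD has fixed order.

### A. The Random Sortie and Change Detection Algorithm: RS-CD

Set

$$
\gamma=\log r,\quad h=2+\log\frac{\tau_{\min}}p,\quad \theta=\frac{ph}{\tau_{\min}},\quad b=\gamma+h+\kappa^2,\quad H=h+\log(\kappa b^2).
$$

Note that $e^{-h}\le\theta\le2$. The algorithm takes positive rates $z$ and a length $s>0$ as inputs.

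*Location Switching Rule.* Take an optimal $\lambda$ in (1). Along each of its tours, group the stops according to which interval $[js,(j+1)s)$ contains the distance travelled to reach them. Each nonempty group, flown from $o$ and back, is a *sortie*, and it inherits the weight of its tour. This is the classical tour-splitting device [20]. Whenever the UAV is at $o$, it draws its next sortie independently, with probability proportional to weight.

Before a leg of length $\tau$, the UAV waits $\lceil(1/p-1)\tau\rceil$ slots and discards those observations. After each leg it inspects the location it has reached.

*Change Detection Rule.* An inspection at $v$ forms the running sum $V_n$ of the log-likelihood ratios, starting from $V_0=0$. It ends as soon as

$$
V_n\ge\gamma,\qquad\text{or}\qquad V_n\le-h,\qquad\text{or}\qquad \max_{0\le j\le n}V_j-V_n\ge H.
$$

In the first case the UAV raises the alarm. Otherwise it proceeds to the next leg.

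**Remark 1.** The delay bound for LS-CD in [1] contains an extra term of order $\log r$, because the change may find the UAV at another location with a large statistic. Our third exit is a CUSUM test for the reverse change, and it reduces this term to $O(H)$.

## IV. Performance Analysis

We first analyze the waiting and inspection rules on a general *route*. This is a sequence of legs drawn independently of the observations. A route has *revisit bounds* $(G_v)$ if, at the start of every leg and given all draws made so far, the expected flight time until the next arrival at $v$ is at most $G_v$.

### A. Analysis of One Inspection

**Lemma 1.** Consider an inspection at $v$.

(i) Under $f_v$, a fresh inspection has mean length at most $\kappa(h+\kappa^2)$, and its alarm probability lies in $(0,1/r]$. From any intermediate state, the mean remaining length is at most $\kappa(H+\kappa^2)$.

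(ii) Under $g_v$, from any state, the mean remaining length is at most $q(\gamma+h)/I_v+K$, where $q$ is the probability of ending in an alarm from that state. For a fresh inspection, $q\ge1-2e^{-h}$.

*Proof.* See Appendix A.

### B. ARL and Energy Analysis

**Lemma 2.** On any route, the waiting and inspection rules give an admissible policy.

*Proof.* See Appendix B.

### C. WADD Analysis

**Lemma 3.** On a route with revisit bounds $(G_v)$,

$$
\mathrm{WADD}_v\le d_v+(1+K\theta)\,G_v/p+K(h+\log\log r).
$$

The route of RS-CD has revisit bounds $G_v=(1+2\Delta/s)\Lambda(z)/z_v+s+2\Delta$.

*Proof.* See Appendix C.

For the converse, we must show that the time spent away from $v$ and the time needed to gather evidence at $v$ add up. Separate bounds would not suffice, since their worst cases could occur after different histories.

For $t<T$, define the *absence* $A_{t,v}$ as the number of slots in $(t,T]$ that precede the first observation of $v$ after $t$. It equals $T-t$ if there is no such observation by time $T$.

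An *attack plan* on $U\subseteq\mathcal L$ is a family of events $B_{t,v}\in\mathcal F_t$, for $t\ge0$ and $v\in U$, with $B_{t,v}\subseteq\{T>t\}$. Events with the same $t$ must be disjoint. When $B_{t,v}$ occurs, we say that $v$ is attacked at time $t$. The attacks only mark candidate change points along a run with no change. Their expected number and mean absence are

$$
n=\sum_{t,v}\mathbb P_\infty(B_{t,v}),\qquad \bar A=\frac1n\sum_{t,v}\mathbb E_\infty[A_{t,v};B_{t,v}].
$$

**Lemma 4.** Consider an admissible policy. Suppose that $I_v=I$ and $\mathrm{WADD}_v\le W<\infty$ for all $v\in U$. Then every attack plan on $U$ with $n>0$ satisfies

$$
W\ge\bar A+\frac1I\log^+\frac n{eW}.
$$

*Proof.* See Appendix D. The argument is a change of measure in the tradition of [5]. A single-stream inequality of this shape, without absences, appears in [21].

Call a positive vector $L=(L_v)$ a *boundary profile* if $\Lambda(1/L)=p$, where $1/L=(1/L_v)_v$. Every positive vector has exactly one multiple of this kind.

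**Theorem 1.** Let $L$ be a boundary profile, let $L_0>0$, and suppose that

$$
\varepsilon:=\sqrt{\frac{\Delta}{pL_0}}+\theta+\frac{\log\log r}{L_0}+\frac{L_{\max}}r\le1.\tag{6}
$$

(a) RS-CD with $z=1/L$ and $s=\sqrt{p\Delta L_0}$ is admissible and satisfies

$$\mathrm{WADD}_v\le d_v+L_v+K\varepsilon(L_v+L_0)\quad\text{for every }v.$$

(b) Every admissible policy satisfies

$$\mathrm{WADD}_v\ge d_v+L_v-K\varepsilon(L_v+L_0)\quad\text{for some }v.$$

*Proof.* See Appendix E.

Define the *stretch* of a policy as $\max_v(\mathrm{WADD}_v-d_v)/L_v$. Call a sequence of instances with boundary profiles *regular* if $\kappa$ is fixed and $\varepsilon\to0$ for $L_0=L_{\min}$. Along a regular sequence, Theorem 1 shows that the optimal stretch tends to $1$. In this sense, the achievable delays $(W_v)$ are those with $W_v>d_v$ and

$$
\boxed{\ \Lambda\left(\Big(\frac1{W_v-\log r/I_v}\Big)_{v}\right)\le p.\ }\tag{7}
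$$

The theorem also solves the many-location version of the min–max problem of [1].

**Corollary 1.** Choose as base a location with the smallest $d_v$. Let $W^\circ>\max_vd_v$ be the unique common value of the $W_v$ that gives equality in (7). Define $\varepsilon$ using $L_v=W^\circ-d_v$ and $L_0=L_{\max}$. If $\varepsilon\le1$, then

$$
\Big|\inf_{\text{admissible}}\ \max_v\mathrm{WADD}_v-W^\circ\Big|\le K\varepsilon L_{\max}.
$$

In particular, if all $I_v$ equal $I$, the minimax delay is $\dfrac{\log r}{I}+(1+O(\varepsilon))\dfrac Cp$.

*Proof.* See Appendix E.

**Remark 2.** The four terms of (6) require that a flight be short compared with the patrol, that an inspection be short compared with a leg and its wait, and that excess delays lie well between $\log\log r$ and $r$. This includes $L_v\asymp\log r$, where routing affects the delay at first order. Regularity forces the number of locations to grow.

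**Remark 3.** In [1] and [7], the delay is conditioned only on the history at the affected location. Theorem 1 also holds for that criterion in the form used in [7], which conditions on $T>\nu$ as well. The criterion is no larger than (4), and the attack plan in Appendix E uses only this information.

### D. The Price of a Fixed Order

Let $\rho_{\rm fix}$ be the infimum of the stretch over admissible fixed-order policies.

**Theorem 2.** Along any regular sequence with equal $I_v$ and $L_v=C/p$,

$$\rho_{\rm fix}=c^*/C+o(1),$$

and round robin on a shortest tour attains this value. Hence $\limsup\rho_{\rm fix}\le3/2$. There are such sequences in the Euclidean plane, with travel times rounded up to integers, for which $\liminf\rho_{\rm fix}\ge4/3$.

*Proof.* See Appendix F.

Now let the locations be the vertices of a tree rooted at $o$, with edge lengths $\tau_e$ and with $\tau$ the path metric. Let $z_e$ be the largest $z_v$ over the vertices below $e$.

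**Theorem 3.** On a tree, $\Lambda(z)=2\sum_e\tau_ez_e$. Along any regular sequence of trees with $\Delta\log(2L_{\max}/L_{\min})=o(pL_{\min})$,

$$\limsup\rho_{\rm fix}\le1/\log2.$$

There is such a sequence with $\rho_{\rm fix}\to1/\log 2$.

*Proof.* See Appendix G.

The sum over edges and the recursive splitting of a depth-first tour come from Bosman et al. [12]. We combine them with randomly shifted power-of-two rounding, familiar from inventory theory [22]. The lower bound is related to the interval-splitting theorem of de Bruijn and Erdős [23], which has the same constant.

## V. Examples

The following families give the lower bounds in Theorems 2 and 3. The figures quoted are proved limits, and no simulations are reported.

### A. A Honeycomb

Place identical locations densely along a large patch of the hexagonal tiling, of total edge length $\mu$. Three edges meet at each junction, and this forces any single tour to have length at least $(4/3-o(1))\mu$.

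Deleting the edges in one of the three directions leaves zigzag lines, which can be flown with almost no waste. This gives three tours, and every location lies on at least two of them. With weight $1/2$ on each, the cover costs $(1+o(1))\mu$. Random sorties therefore remove, in the limit, at least a quarter of the excess delay of every fixed order, within the same energy budget.

Core gaps approaching $4/3$ were already found in [18]. The honeycomb also has negligible diameter, as regularity requires.

### B. A Spider

Join $k^2$ paths at $o$, each consisting of $k$ edges of length $k$. Use the same fixed pair of densities everywhere, with $p=1$ and $r=e^k$. Put $\omega_k=\sum_{j\le k}1/j$ and $\beta=2k^3\omega_k$. Let $L_o=\beta$, and let $L_v=j\beta$ for a vertex $j$ edges from $o$.

Then $\Lambda(1/L)=1$, and the hypotheses of Theorem 3 hold as $k\to\infty$. The stretch of RS-CD tends to $1$, while that of the best fixed order tends to $1/\log2$.

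## VI. Conclusion

For a UAV that monitors many locations, the achievable delays are governed by fractional tour covers. Random sorties attain the optimum even when the change is timed with full knowledge of the past, and every fixed order can fall short by a constant factor.

Two questions remain open. Our results do not determine the optimum when one flight is comparable to the whole patrol. Also, for equal locations we only place the worst-case loss between $4/3$ and $3/2$. By Theorem 2 and [18], it equals $4/3$ if the $4/3$ conjecture for the Held–Karp bound is true.

## Appendix A: Proof of Lemma 1

By Lorden's inequality and Wald's identity, the log-likelihood walk passes a level at distance $x$ in the direction of its drift with mean overshoot at most $\kappa^2$, and in mean time at most $\kappa(x+\kappa^2)$.

A state consists of the current value $x\in(-h,\gamma)$ and the running maximum $\bar x<x+H$. Let $V'_n$ be the sum of the next $n$ increments, and let $N$ be the remaining length.

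(i) The inspection has ended by the time $V'_n\le-H$, and a fresh one has ended by the time $V'_n\le-h$. This gives both length bounds. Ville's inequality for $e^{V_n}$ bounds the alarm probability by $e^{-\gamma}=1/r$. That probability is positive by (ii) and absolute continuity.

(ii) The inspection has ended once $V'_n\ge\gamma-x$, so $\mathbb EN\le\kappa b$. Let $\mathcal D$ be the event that $V'_n-V'_j\le-H$ for some $0\le j<n\le N$. Under $g_v$, the process $e^{-V'_n}$ is a martingale. Applying Ville's inequality from each time $j$ gives

$$
\mathbb P(\mathcal D)\le\sum_{j\ge0}\mathbb P(N>j)e^{-H}\le e^{-h}/b.
$$

Suppose the inspection ends without an alarm. Then $V'_N<\gamma+h\le b$. If $\mathcal D$ also fails, then either $x+V'_N\le-h$ or $x+V'_N\le\bar x-H$, and in both cases $V'_N<0$. If the inspection ends in an alarm, then $V'_N$ is at most $\gamma+h$ plus the overshoot. Therefore

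$$
I_v\,\mathbb EN=\mathbb EV'_N\le q(\gamma+h)+\kappa^2+1.
$$

A fresh inspection ends without an alarm only if $\mathcal D$ occurs or the walk reaches $-h$. Each event has probability at most $e^{-h}$. ∎

## Appendix B: Proof of Lemma 2

By Lemma 1(i), each inspection raises a false alarm with conditional probability at most $1/r$. Each takes at least one slot, so $\mathbb E_\infty T\ge r$. Since there are finitely many locations, these probabilities are bounded away from zero and the mean time per leg is bounded. Hence $\mathbb E_\infty T<\infty$.

Each wait precedes its flight, so at most $pt$ of the first $t$ slots are flight slots, for every $t$. Thus $F\le pT$. ∎

## Appendix C: Proof of Lemma 3

Let the change occur at $v$. We continue the patrol after alarms at other locations, which can only increase the delay.

A leg of length $\tau$, together with its wait and an inspection at an unchanged location, takes mean time at most $\tau/p+Kh\le(1+K\theta)\tau/p$. The route is independent of the observations. So, from any moment outside an inspection, the mean time until the next arrival at $v$ is at most

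$$G'=(1+K\theta)G_v/p.$$

Fresh post-change inspections at $v$ are i.i.d., with alarm probability $q\ge1-2e^{-h}$. By Lemma 1(ii) and Wald's identity, the mean time from the start of one of them to the alarm is at most

$$
\frac{q(\gamma+h)/I_v+K}{q}+\frac{1-q}qG'\ \le\ Y:=\frac{\gamma+h}{I_v}+K+3e^{-h}G'.
$$

If the change does not occur during an inspection at $v$, Lemma 1(i) bounds the conditional delay by $\kappa(H+\kappa^2)+G'+Y$. If it does, let $q'$ be the conditional probability that this inspection ends in an alarm. The conditional delay is then at most

$$q'(\gamma+h)/I_v+K+(1-q')(G'+Y)\le K+G'+Y.$$

Since $e^{-h}\le\theta\le2$ and $H\le K(h+\log\log r)$, the first claim follows.

In RS-CD, each sortie has length at most $s+2\Delta$. A tour of length $c$ is cut at most $c/s$ times, and each cut adds at most $2\Delta$. Let $\sigma$ be the total weight of the sorties. The mean sortie length is at most $(1+2\Delta/s)\Lambda(z)/\sigma$, and a sortie contains a given $v\ne o$ with probability at least $z_v/\sigma$.

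By Wald's identity, the mean flight time through the first new sortie containing $v$ is at most $(1+2\Delta/s)\Lambda(z)/z_v$. Completing the current sortie adds at most $s+2\Delta$, which also bounds the time to reach $o$. ∎

## Appendix D: Proof of Lemma 4

Note that $n\le\mathbb E_\infty T<\infty$. The measures $\mathbb P_t^v$ and $\mathbb P_\infty$ agree on $\mathcal F_t$, so

$$
\mathbb Q[\xi]=\frac1n\sum_{t,v}\mathbb E_t^v[\xi_{t,v};B_{t,v}]
$$

is an expectation under a probability measure. By (4), $\mathbb Q[T-t]\le W$.

Let $N$ be the number of observations of $v$ in $(t,T]$, and let $\Sigma$ be the sum of their log-likelihood ratios. Then $T-t\ge A_{t,v}+N$. The absence is determined before any post-change observation of $v$ is seen, so $\mathbb Q[A]=\bar A$. Hence

$$W\ge\bar A+\mathbb Q[N].\tag{8}$$

Whether a slot contributes to $\Sigma$ is decided before that slot. Wald's identity therefore gives $\mathbb Q[\Sigma]=I\,\mathbb Q[N]$.

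Put $\phi(j)=e^{-j/W}/W$, so that $\sum_{j\ge1}\phi(j)\le1$. On any sample path, the attacks have distinct positive values of $T-t$. Changing measure at $T$ gives

$$
n\,\mathbb Q\big[e^{-\Sigma}\phi(T-t)\big]=\mathbb E_\infty\sum_{t,v}\mathbf 1_{B_{t,v}}\phi(T-t)\le1.
$$

By Jensen's inequality,

$$\log n\le\mathbb Q[\Sigma]+\mathbb Q[T-t]/W+\log W\le I\,\mathbb Q[N]+\log(eW).$$

Combine this with (8) and $\mathbb Q[N]\ge0$. ∎

## Appendix E: Proof of Theorem 1 and Corollary 1

With $s=\sqrt{p\Delta L_0}$, condition (6) gives

$$
\Delta/s\le\varepsilon,\qquad 1\le s/p\le\varepsilon L_0,\qquad 1\le\Delta/p\le\varepsilon^2L_0,\qquad h\le\theta\Delta/p\le\varepsilon L_0.
$$

Part (a) follows from these inequalities and Lemmas 2 and 3.

For part (b), fix an admissible policy and put $w=\lceil s/p\rceil\le2\varepsilon L_0$.

*Step 1: the policy yields a tour cover.* For $k\ge1$ with $kw<T$, let $S_k$ be the set of locations other than $o$ observed in the window $((k-1)w,kw]$. Join the path between the first and last observations of this window to $o$. This shows that $c(S_k)$ is at most $2\Delta$ plus the number of flight slots in the window. Define

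$$
\lambda_S=\frac{\mathbb E_\infty\#\{k\ge1:kw<T,\ S_k=S\}}{\mathbb E_\infty T},\qquad z_v=\sum_{S\ni v}\lambda_S.
$$

There are at most $T/w$ such windows, so (5) gives

$$\Lambda(z)\le p+2\Delta/w\le(1+2\varepsilon)\Lambda(1/L).$$

By monotonicity and homogeneity, some $v\ne o$ has $z_v\le(1+2\varepsilon)/L_v$. Fix this $v$ and put $W=\mathrm{WADD}_v$. We may assume $W\le d_v+L_v$, since otherwise we are done.

*Step 2: this location has long absences.* Attack $v$ at time $0$ and at every time $kw<T$ with $v\in S_k$. Then $n=1+z_v\mathbb E_\infty T$. Since $1/r\le\varepsilon/L_v$,

$$
m:=\frac{\mathbb E_\infty T}{n}\ge\frac1{z_v+1/r}\ge(1-3\varepsilon)L_v.
$$

After an attack at $t$, the next attack or the alarm occurs by the end of the window in which $v$ is next observed. In all cases, one of them occurs by time $t+A_{t,v}+w$. Summing over attacks and taking expectations gives $\mathbb E_\infty T\le n(\bar A+w)$. Thus $\bar A\ge m-w$.

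*Step 3: add the sensing time.* Lemma 4 first gives $m\le W+w$, so that $n\ge r/(W+w)$. Substituting this back into the lemma gives

$$
W\ge d_v+(1-3\varepsilon)L_v-w-\kappa\log\big(eW(W+w)\big).
$$

Because $W+w\le\kappa\log r+L_v+2L_0$, the last logarithm is at most $K(\log\log r+\log(L_v+L_0))$. We have $\log\log r\le\varepsilon L_0$. Also, $\log x\le\sqrt x\le\varepsilon x$ for $x\ge L_0\ge\varepsilon^{-2}$. This proves (b).

For the corollary, set every $W_v$ equal to $W$ in (7). By (2), the left side is continuous and strictly decreasing from $\infty$ to $0$ on $W>\max_vd_v$. Hence $W^\circ$ exists and is unique. Now apply (a) and (b) with $d_v+L_v=W^\circ$. For equal $I_v$, the equation reads $C/(W^\circ-d_v)=p$. ∎

## Appendix F: Proof of Theorem 2

Write $d=d_v$ and $L=C/p$. Round robin on a shortest tour has revisit bounds $G_v=c^*$. Lemmas 2 and 3, together with (3), give it stretch at most $c^*/C+o(1)$.

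*Lower bound.* Take an admissible fixed-order policy and put $W=\max_v\mathrm{WADD}_v$. By (3), we may assume $W\le d+2L$.

Divide the visiting sequence into blocks. A block ends on the arrival at which every location has appeared in it, counting its starting location, and the next block starts there. At the start of each block before $T$, attack the location at which that block will end. If the block never ends, attack a location that it omits. The order is deterministic, so this is an attack plan.

Each absence lasts at least until the block ends or the alarm is raised. Hence $\bar A\ge m:=\mathbb E_\infty T/n$. A completed block contains at least $c^*-\Delta$ flight slots, so

$$(n-1)(c^*-\Delta)\le p\,\mathbb E_\infty T.$$

Regularity and (3) give $\Delta=o(c^*)$ and $c^*/p=o(r)$. Therefore $m\ge(1-o(1))c^*/p$. Lemma 4 gives $m\le W$, hence $n\ge r/W$, and then

$$W\ge d+m-\kappa\log(eW^2)\ge d+(c^*/C-o(1))L.$$

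*The planar example.* Let $\Gamma$ be the union of the unit edges of the hexagonal tiling that lie in a closed disc of radius $R$. Let $N\asymp R^2$ be the number of its vertices of degree three. Its length is $3N/2+O(R)$. Place locations at spacing $1/j$ along every edge, take any of them as base, and use Euclidean distances for now.

Delete the edges in one direction. What remains consists of disjoint paths with $O(R)$ ends, all within distance $1$ of the boundary circle. Join each end to the circle, add the circle, and double alternate arcs so that all degrees are even. This gives a closed curve through all the paths. Including a detour to the base, the added length is $O(R)$.

Every edge survives two of the three possible deletions. Giving each curve weight $1/2$ shows that, uniformly in $j$,

$$C\le3N/2+O(R).$$

As $j\to\infty$, the shortest tours have bounded length. By the Arzelà–Ascoli theorem, a subsequence converges to a closed Lipschitz curve that contains $\Gamma$ and has length at most $\liminf_jc^*$.

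Fix a vertex of degree three, and consider the distance from it along this curve. For almost every $x\in(0,1/2)$, the value $x$ is taken finitely often and is not a local extreme value. It is then taken an even number of times. The three edges force at least three occurrences, so there are at least four.

The total variation of a continuous function is the integral of its level counts (Banach's indicatrix formula). The curve therefore has length at least $2$ in the open disc of radius $1/2$ around the vertex. These discs are disjoint, so $c^*\ge2N-1$ for large $j$. Thus $c^*/C\ge4/3-O(1/R)$, and by (3), $\Delta/C=O(1/R)$.

Finally, let $R\to\infty$. Dilate each instance so that $\tau_{\min}\to\infty$, and round the distances up. This preserves the triangle inequality and changes all tour lengths by a factor $1+o(1)$. With $r=(C/p)^2$, the sequence is regular. ∎

## Appendix G: Proof of Theorem 3

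On a tree, $c(S)$ is twice the total length of the edges with a member of $S$ below them. Any cover gives weight at least $z_e$ to the tours that use $e$. The level sets $\{v\ne o:z_v>x\}$, weighted by $dx$ for $x>0$, attain all these bounds at once. This proves the formula for $\Lambda$.

### 1) Upper bound

*Rounding.* Put $z_v=1/(pL_v)$, so that $\Lambda(z)=1$. Round each $z_v$ up to the nearest number $z'_v$ of the form $2^{\alpha+i}$ with $i\in\mathbb Z$. For $\alpha$ uniform on $[0,1)$,

$$\mathbb Ez'_e=z_e\int_0^12^x\,dx=z_e/\log2.$$

Fix $\alpha$ with $\Lambda(z')\le1/\log2$, and let $z_*=\max_vz'_v$. Give edge $e$ the *class* $k(e)=\log_2(z_*/z'_e)$. Classes do not decrease away from the root, and they lie in $\{0,\dots,\bar k-1\}$ with $\bar k\le2+\log_2(L_{\max}/L_{\min})$. Set

$$P=\Lambda(z')/z_*=2\sum_e\tau_e2^{-k(e)},\qquad\text{so that}\qquad P\ge pL_{\min}/2.$$

*The schedule.* View a depth-first traversal as an interval in which each edge occupies two subintervals. All intervals in this construction are open on the left and closed on the right. Give the points of a class-$k$ edge mass density $2^{-k}$, so that the total mass is $P$. Mark each $v\ne o$ at the end of the first traversal of its parent edge, and give $v$ the class of that edge.

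Cut the traversal into $m$ sectors of equal mass. In round $i=0,1,\dots$, the UAV flies one sortie for each sector in turn, defined as follows.

Let $J_0$ be the sector. Split $J_k$ into two intervals that carry equal mass from the classes above $k$, using the same cut in every round. Let $J_{k+1}$ be the left or right part, according to the binary digit of $i$ with place value $2^k$. The sortie is a shortest tour through the vertices of class $k$ whose marks lie in $J_k$, taken over all $k$. Each vertex of class $k$ is thus scheduled in the same sector once every $2^k$ rounds.

*Length of a sortie.* Let $\ell_k$ be the length of the class-$k$ part of $J_k$, and let $\mu_k$ be the mass in $J_k$ from classes at least $k$. Then $\mu_k=2^{-k}\ell_k+2\mu_{k+1}$, which telescopes to $\sum_k\ell_k=P/m$.

The *span* of an edge runs from the start of its first traversal to the end of its second. If the sortie uses an edge of class $k$, then the span of that edge meets $J_k$. Edges of class $k$ whose spans lie inside $J_k$ contribute at most $\ell_k$ to the sortie. Every other such span has an endpoint of $J_k$ in its interior. Those edges lie on two paths from the root, so they contribute at most $4\Delta$. Each sortie therefore has length at most $P/m+4\Delta\bar k$.

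By hypothesis we can let $m\to\infty$ with $m\Delta\bar k/P\to0$. A vertex $v$ of class $k$ then has revisit bound

$$
G_v=(2^km+1)(P/m+4\Delta\bar k)=(1+o(1))2^kP\le(1+o(1))\frac{pL_v}{\log2}.
$$

Every sortie returns to the base, so $G_o=o(P)=o(pL_o)$. Lemmas 2 and 3 complete the upper bound.

### 2) Lower bound

Use the spider of Section V-B, and fix $\rho\in[1,1/\log2)$. Regard a fixed order as a unit-speed path on the tree, parametrized by accumulated flight time. A *gap for $v$* is an open interval of length $\rho L_v$ during which the path avoids $v$.

*Claim.* For large $k$, every open interval of length $X=k\rho\beta$ contains a gap.

Suppose that some such interval contains none, and measure time in units of $\rho\beta$. Every open subinterval of length $1$ then meets the base. Every open subinterval of integer length $j\le k$ meets every vertex at depth $j$, where depth is counted in edges.

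Fix one of the $k^2$ paths of the spider. For an open subinterval $J$, let $\Phi(J)$ be the sum of the depths of those excursions from the base into this path that lie wholly in $J$. Put $x_0=\log k>3$. We show by induction on the number of these excursions that, when $J$ has length $x$,

$$
\Phi(J)\ge(1-3/x_0)\,x\log_2(x/x_0).\tag{9}
$$

This is trivial for $x\le x_0$. Otherwise, remove one unit from each end of $J$. What remains contains a time at which the depth is $\lfloor x\rfloor-2\ge(1-3/x_0)x$. The excursion through that time lies in $J$, because the base is met within one unit on either side.

Split $J$ at that time into intervals of lengths $x_1$ and $x_2$. Neither contains this excursion. The induction hypothesis and the convexity inequality

$$x_1\log_2(x_1/x_0)+x_2\log_2(x_2/x_0)\ge x\log_2(x/x_0)-x$$

now give (9).

An excursion of depth $j$ takes at least $2jk$ flight slots. Applying (9) with $x=k$ to all $k^2$ paths gives

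$$2\rho k^4\omega_k=X\ge(1-o(1))\,2k^4\log_2k.$$

Since $\omega_k\sim\log k$, this contradicts $\rho<1/\log2$. The claim follows.

*From gaps to delay.* Take an admissible fixed-order policy. We may assume that its stretch is at most $2$, so all its delays are at most some $W=k^{O(1)}$.

We first show that it flies often. At time $0$ and at each arrival before $T$, attack a location other than the current one. There are at most $1+F$ attacks, and their absences sum to at least $T$. Lemma 4 gives $\bar A\le W$, and hence $\mathbb E_\infty F\ge r/W-1$.

Now choose one gap in each interval $(iX,(i+1)X)$. Attack its location when the accumulated flight time first lies inside the gap, provided this happens before $T$. The expected number of attacks is at least $\mathbb E_\infty F/X-1$. There are $k^3+1$ locations, so some $v$ receives $n\ge r/k^{O(1)}$ attacks on average.

On each sample path, every attack on $v$ except possibly the last has absence at least $\rho L_v-1$. Applying Lemma 4 to these attacks gives

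$$
\mathrm{WADD}_v\ge(1-1/n)(\rho L_v-1)+d_v-O(\log k)=d_v+(\rho-o(1))L_v,
$$

uniformly over the policies considered. Letting $\rho\uparrow1/\log2$ completes the proof. ∎
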